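# Decision Trees for Mining Data Streams Based on Sample Subtraction: No Sample Cost for Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—A decision tree learner should choose, at every node, a split nearly as good as the one it would choose from infinitely many examples. Hoeffding's and McDiarmid's bounds address a node fixed in advance. Below the root, the node itself depends on the data, and existing guarantees pay for this with a factor that grows with the depth. In this paper the factor is removed, for every continuous split measure. We estimate the statistics of a node by counting one sample at an ancestor and subtracting those examples of a second sample which have left the path. One application of McDiarmid's inequality then covers a whole adaptively chosen path. For Gini gain and $d$ binary attributes, the resulting one-pass algorithm makes $\tau$-optimal decisions at all nodes of probability at least $w$ after $O(\ln(d/(w\delta))/(w\tau^2))$ examples, with confidence $1-\delta$. A lower bound for all learners matches this unless $w$ is extremely small. We also prove that ID3 and CART, with all data in memory, need $\Omega(d/\tau^2)$ examples for the same guarantee.

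**Index Terms**—Data streams, decision trees, McDiarmid's bound, sample complexity, adaptive data analysis, information gain, Gini index

## 1 Introduction

### 1.1 Motivation and Results

The algorithms ID3 [14] and CART [4] grow a tree by repeatedly choosing the split with the highest value of a heuristic measure. Domingos and Hulten [8] carried this scheme over to streams. Their learner collects $n$ examples at a leaf and trusts the observed values of any measure of range $R$ up to

$$\epsilon=\sqrt{\frac{R^2\ln(1/\delta)}{2n}}. \tag{1}$$

Rutkowski, Pietruczuk, Duda, and Jaworski [15] observed that split measures are not sample means. They derived replacements for (1) from McDiarmid's inequality, with the aim of making the stream learner's tree close to the conventional one.

Such bounds give the cost of one decision at a given node. The object of interest, however, is the tree, whose nodes are themselves selected by the data. We ask how many examples are needed to make all decisions in the tree correctly, and we obtain the following answers.

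1. With a suitable estimator, a single McDiarmid's bound holds simultaneously along an adaptively chosen path of any length (Theorem 1).
2. A one-pass algorithm supplies accurate statistics to every node of a tree grown by an arbitrary rule. The number of examples it needs does not depend on the depth (Theorem 2). This covers every continuous split measure, with nominal or numerical attributes (Corollary 3).
3. For Gini gain and $d$ binary attributes, all nodes of probability at least $w$ receive $\tau$-optimal decisions after
$$N=O\left(\frac{1}{w\tau^2}\ln\frac{d}{w\delta}\right) \tag{2}$$
examples (Corollary 2).
4. Every learner, with or without memory restrictions, needs $\Omega(\ln(d/\delta)/(w\tau^2))$ examples (Theorem 3). This is already the cost of a single node of probability $w$.
5. ID3 and CART need $\Omega(d/\tau^2)$ examples even for $w=1/4$ (Theorem 4).

Thus the conventional learner, which stream algorithms were designed to imitate, is exponentially far from optimal in its dependence on the number of attributes.

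### 1.2 Decision Trees for Nonstream Data

Let $X_1,X_2,\dots$ be independent examples with a common distribution $P$. Each consists of attribute values and one of $K$ classes. We identify a node with the set $V$ of possible examples routed to it. Its *mass* is $w(V)=P(V)$, and $P_V$ denotes $P$ conditioned on $V$.

There are $d$ candidate splits, each with at most $m$ branches. In ID3 a candidate is an attribute. In CART it is an attribute together with a partition of its values into two sets. A candidate is *available* at a node if it has not been used above that node.

The *table* of a split $a$ under a distribution $Q$ lists the probabilities $Q(l,j)$ of branch $l$ and class $j$. A *split measure* $G_a(Q)$ is any function of this table. Gini gain and information gain are obtained by subtracting, respectively,

$$Gini_a(Q)=\sum_l Q(l)\Big(1-\sum_j Q(j|l)^2\Big),\qquad H_a(Q)=-\sum_{l,j}Q(l,j)\log_2Q(j|l) \tag{3}$$

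from the impurity of the unsplit node.

**Definition.** A tree is *$(\tau,w)$-greedy* if the following hold at every node $V$ of mass at least $w$.

- If $V$ is split by $a$, then $G_a(P_V)\ge G_b(P_V)-\tau$ for every available $b$.
- If $V$ is a leaf, then $G_b(P_V)\le\tau$ for every available $b$.

Here $\tau$ plays the role of the tie-breaking parameter of [8], [15]. Bressan, Damay, and Sozio [5] use a similar notion, with the stored data in place of $P$.

The *conventional learner* receives $N$ examples. At each node it maximizes the measure computed from all examples reaching that node, breaking ties by a fixed order. Those examples have also determined the node, so they are not an independent sample from $P_V$. The usual remedy is a union bound over all possible nodes, which replaces $\ln d$ by a term of order $h\ln d$ at depth $h$. Wager and Walther [20] obtain uniform bounds of this kind for trees with fairly balanced splits, whose depth is logarithmic.

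### 1.3 Decision Trees for Stream Data and the Cost of Depth

Stream learners avoid this dependence by starting every new leaf with empty counters. The tests of [8], [15] have been refined to account for bias [7], [11] and for repeated testing [2], [7]. The memory needed for one split has also been studied [18]. These results concern the decision at one leaf.

If every node waits for $n$ new examples, then node $V$ is split after about

$$n\sum_{U}\frac1{w(U)} \tag{4}$$

examples, where $U$ runs over $V$ and its ancestors. For balanced splits, (4) is of order $n/w(V)$. When the splits cut off small parts, as sparse attributes do, it can be of order $hn/w(V)$.

General methods of adaptive data analysis [3], [9] allow a sample to be reused. Their cost grows with the square root of the number of adaptive queries, and for unrestricted queries in high dimension this growth is unavoidable [17]. We know of no earlier guarantee for arbitrary split measures whose cost is independent of the depth.

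Three ingredients of our method are borrowed. First, points hidden inside a sequentially shrinking region remain an independent sample from it. This goes back at least to Fraser [10] and underlies the chiseling method of Cheng, Spector, and Janson [6], the work closest to ours in technique. Second, computing a child's counts by subtraction is a common speed-up in tree software such as LightGBM [12], where it reproduces the ordinary counts. Third, the division of a tree into heavy paths is due to Sleator and Tarjan [16]. Our new step is to subtract *across two independent samples*. This gives the learner accurate statistics of the region while the examples inside it stay hidden.

Section 2 collects the probabilistic tools, and Section 3 gives the bound for a path. Section 4 describes the algorithm. Section 5 applies it to particular split measures and states the lower bound. Section 6 compares it with the conventional learner, and Section 7 concludes. The theorems are proved in the appendices.

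## 2 McDiarmid's Inequality

We need the exponential form of the inequality, which is established in its standard proof [13].

**McDiarmid's inequality.** Let $D$ be a function of independent random variables which changes by at most $c_i$ when only the $i$th variable changes. Then, for every real $\lambda$,

$$E\,e^{\lambda(D-E[D])}\le\exp\Big(\frac{\lambda^2}{8}\sum_i c_i^2\Big). \tag{5}$$

We also use the maximal inequality for a nonnegative supermartingale $(W_t)$:

$$Pr\big(\sup_t W_t\ge x\big)\le E[W_0]/x. \tag{6}$$

Let $\mathcal F$ be a countable class of measurable functions of an example, with values in $[0,1]$. These are the statistics that the learner needs, for instance the indicators of table cells. Write $Qf$ for the mean of $f$ under $Q$, and put

$$\|Q-Q'\|=\sup_{f\in\mathcal F}|Qf-Q'f|.$$

Let $Z$ and $Z'$ be independent samples of size $n$ from $Q$. Define

$$D=\sup_{f\in\mathcal F}\frac1n\Big|\sum_{X\in Z'}f(X)-\sum_{X\in Z}f(X)\Big|,\qquad r_n=\sup_Q E[D]. \tag{7}$$

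The number $r_n$ measures the ordinary sampling error at a fixed node. Since $D$ depends on $2n$ variables with $c_i=1/n$, inequality (5) gives

$$E\,e^{\lambda(D-r_n)}\le e^{\lambda^2/(4n)},\qquad\lambda\ge0. \tag{8}$$

**Remark.** For a single function, $r_n\le1/\sqrt{2n}$, because its variance is at most $1/4$. If $\mathcal F$ is a union of $M$ classes, each with sampling error at most $r$, then

$$r_n\le r+\sqrt{(\ln M)/n}. \tag{9}$$

Indeed, (8) and Jensen's inequality give $E[D]\le r+(\ln M)/\lambda+\lambda/(4n)$, and we minimize over $\lambda>0$.

## 3 McDiarmid's Bound for a Whole Path

Let $Z$ and $Z'$ be as above. A user sees $Z'$, while $Z$ is hidden. Starting from the whole space $V_0$, the user builds a path $V_0\supseteq V_1\supseteq\cdots$ by repeating three steps.

1. The user chooses a finite measurable partition of $V_t$.
2. For each element of $Z$ in $V_t$, the user learns which part contains it.
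3. The user selects as $V_{t+1}$ a part containing at least one element of $Z$. The elements of $Z$ in the other parts are revealed.

The choices may depend in any measurable way on $Q$, on everything seen so far, and on an independent random seed. Let $\mathcal H_t$ be the user's information on reaching $V_t$, and let $k_t$ be the number of elements of $Z$ in $V_t$. The *subtraction estimate* of $Q_{V_t}f$ is

$$\hat Q_tf=\frac1{k_t}\Big(\sum_{X\in Z'}f(X)-\sum_{X\in Z,\;X\notin V_t}f(X)\Big). \tag{10}$$

The user can compute (10) and use it to choose the next partition. Note that the first sum runs over all of $Z'$ and is never restricted to $V_t$.

**Theorem 1.** *For every user, every $t$, and every $f\in\mathcal F$,*

$$k_t\big(\hat Q_tf-Q_{V_t}f\big)=E\Big[\sum_{X\in Z'}f(X)-\sum_{X\in Z}f(X)\;\Big|\;\mathcal H_t\Big]. \tag{11}$$

*Moreover, with probability at least $1-\delta$, simultaneously for all $t\ge0$,*

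$$\|\hat Q_t-Q_{V_t}\|\le\frac n{k_t}\left(r_n+\sqrt{\frac{\ln(1/\delta)}n}\right). \tag{12}$$

**Proof.** See Appendix I. □

By (11), the error in the counts at any node is a conditional expectation of one fixed error at the start of the path. Errors therefore do not accumulate. Neither the length of the path nor the complexity of the partitions appears in (12).

**Example 1.** Take $10{,}000$ binary attributes, two classes, and $\delta=10^{-7}$. Let $\mathcal F$ consist of the $40{,}000$ cell indicators, and let $n=110{,}000$. By (9) and (12), every cell probability is estimated within $0.049$ at every node retaining half of $Z$, even if there are thousands of such nodes. In comparison, formula (1) with $R=1$ and $\epsilon=0.05$ asks for $3{,}224$ new examples per node, before any union bound. The same $220{,}000$ examples would then last for 68 nodes.

## 4 The Subtraction Tree Algorithm

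Bound (12) covers one path and weakens as $k_t$ falls. We therefore follow a path while it retains more than half of $Z$, and collect new examples for all other children. Each such restart reduces the mass by a constant factor, so the sum (4) becomes geometric whatever the shape of the tree.

The following terms are used in Table 1.

- A *growing rule* receives a node $V$ and estimates $\hat P_Vf$, $f\in\mathcal F$. It either closes $V$ as a final leaf or divides it into finitely many children. It may be randomized and may use all earlier estimates, but it has no other access to the data. We assume that it obeys some finite depth limit, which enters none of our bounds.
- A leaf is *waiting* if it has not yet been presented to the rule.
- A *run* is the processing of one full buffer.

**TABLE 1. The Subtraction Tree Algorithm**

```
Inputs:  a stream of examples, a class F, a growing rule,
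         sample sizes n_1 <= n_2 <= ...
Output:  a decision tree, available at any time.

Make the root a waiting leaf with an empty buffer. Set i = 1.
For each arriving example X
    Route X to its leaf U. If U is waiting, append X to its buffer.
    If this buffer now holds 2 n_i examples, perform run i:
        Let Z' be its first half and Z its second half. Set V = U.
        For f in F, let S(f) be the sum of f over Z'.
        Repeat
            Present V to the rule, with the estimates S(f)/|Z|.
            If the rule closes V, end the loop.
            Create the children of V, waiting, with empty buffers.
            If no child holds more than n_i/2 elements of Z,
                end the loop.
            Let V be the child which does.
            For each element X' of Z outside V
                Delete X' from Z and subtract f(X') from each S(f).
        Discard Z and Z'. Increase i by 1.
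```

**Lemma 1.** *Suppose that a run at $U$ starts with two independent samples of size $n$ from $P_U$. With probability at least $1-\delta'-e^{-n/8}$, every estimate presented in the run satisfies*

$$\|\hat P_V-P_V\|\le2r_n+2\sqrt{\ln(1/\delta')/n},$$

*and every leaf which the run leaves waiting has mass at most $\frac34w(U)$.*

**Proof.** See Appendix II. □

**Theorem 2.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Let $n_0$ be an integer such that $r_n\le\epsilon/4$ for all $n\ge n_0$, and put*

$$n_i=n_0+\Big\lceil\frac{16}{\epsilon^2}\ln\frac{4i^2}{\delta}\Big\rceil,\qquad i\ge1. \tag{13}$$

*For every distribution $P$, every growing rule, and every $w\in(0,1]$, the following hold together with probability at least $1-\delta$.*

1. *Every estimate ever presented to the rule satisfies $\|\hat P_V-P_V\|\le\epsilon$.*
2. *No leaf of mass at least $w$ is waiting after*
$$N=\Big\lceil\frac{20\,n_{\lceil50/w\rceil}}{w}\Big\rceil=O\left(\frac1w\Big(n_0+\frac1{\epsilon^2}\ln\frac1{w\delta}\Big)\right) \tag{14}$$
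*examples of the stream.*

**Proof.** See Appendix II. □

The algorithm does not need to know $w$. A variant for a stored data set also dispenses with $\epsilon$ and gives larger nodes higher accuracy.

**Corollary 1.** *Suppose that $r_n\le\sqrt{v/n}$ for all $n$. Let $N\ge3$ and $L=\ln(N/\delta)$. For an absolute constant $C$, any growing rule can be served from $N$ examples so that, with probability at least $1-\delta$, every node $V$ with $w(V)\ge CL(\ln N)/N$ is presented to the rule and satisfies*

$$\|\hat P_V-P_V\|\le C\sqrt{\frac{(v+L)\ln N}{N\,w(V)}}. \tag{15}$$

**Proof.** Let $J=\lceil\log_{4/3}N\rceil$. We may assume $J\le N$, since otherwise no node qualifies. Form $J$ portions of $\lfloor N/J\rfloor$ examples. In round $j$, route portion $j$ to the waiting leaves. At each of them let $n$ be half the number of examples received, rounded down. Perform a run if $n\ge24L$, and abandon the leaf otherwise.

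There are at most $N$ runs. With $\delta'=\delta/(3N)$, Lemma 1 holds for all of them except with probability $2\delta/3$. At most $JN$ waiting leaves have qualifying mass. By the Chernoff bound, for large $C$, each such leaf $U$ obtains $n\ge Nw(U)/(10J)\ge24L$ except with probability $e^{-3L}$. These exceptions total at most $\delta/3$.

After $J$ rounds, every waiting leaf has mass at most $(3/4)^J\le1/N$. Hence every qualifying node $V$ was presented in a run at some $U\supseteq V$, and Lemma 1 gives (15). □

## 5 Bounds for Gini Index, Information Gain, and Other Measures

Let $\tau,\delta\le1/2$. We now let the rule choose the available split with the best estimated measure, and close a node when no split is available.

**Corollary 2.** *For Gini gain and any number of classes, the Subtraction Tree is $(\tau,w)$-greedy with probability at least $1-\delta$ after*

$$N=O\left(\frac{m+\ln(d/(w\delta))}{w\tau^2}\right) \tag{16}$$

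*examples.*

**Proof.** Let $q=(q_1,\dots,q_m)$ range over tuples of rational probability vectors on the classes, and let $e_j$ be the $j$th unit vector. On branch $l$ of split $a$ and class $j$, define

$$f_{a,q}=\tfrac12\|e_j-q_l\|_2^2=\tfrac12(1+\|q_l\|_2^2)-q_{l,j}\in[0,1].$$

Let $\mathcal F$ consist of these functions. We have $Gini_a(Q)=2\inf_qQf_{a,q}$, and we estimate $Gini_a(P_V)$ by the same formula with $\hat P_V$. The error is at most $2\epsilon$, so $\epsilon=\tau/4$ makes the chosen split $\tau$-optimal.

It remains to bound $r_n$. Fix $a$, and let $\mu$ be the difference of its empirical tables on $Z'$ and $Z$. Then

$$\sup_q|\mu f_{a,q}|\le\sum_l\Big(\Big|\sum_j\mu(l,j)\Big|+\|\mu(l,\cdot)\|_2\Big).$$

Both terms for branch $l$ have second moment at most $2Q(l)/n$. The expectation is therefore at most $\sqrt{8m/n}$, and (9) gives $r_n\le\sqrt{8m/n}+\sqrt{(\ln d)/n}$. Theorem 2 now yields (16). □

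**Corollary 3.** *Let $G$ be any continuous split measure. Let $\omega(\theta)$ be its largest change between two tables at total variation distance at most $\theta$, and choose $\epsilon\in(0,1]$ with $2\omega(2\epsilon)\le\tau$. Then the Subtraction Tree is $(\tau,w)$-greedy with probability at least $1-\delta$ after*

$$N=O\left(\frac{mK+\ln(d/(w\delta))}{w\epsilon^2}\right) \tag{17}$$

*examples. For information gain one can take $\epsilon$ of order $\tau/\ln(K/\tau)$. With $m=2$, bound (17) also holds for all threshold splits on $d$ numerical attributes, when splits are available down to any fixed depth.*

**Proof.** Let $\mathcal F$ contain the indicator of every union of cells of every candidate's table. There are at most $d2^{mK}$ of them, so (9) gives $r_n=O(\sqrt{(mK+\ln d)/n})$.

Each estimated table has total mass one and is within $\epsilon$ of the true table in total variation. It may have negative entries, so we replace it by a nearest probability table. That table is within $2\epsilon$ of the truth. The chosen split thus loses at most $2\omega(2\epsilon)$, and Theorem 2 applies.

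For information gain it suffices to compare the values $H_a$. By [1], conditional entropy changes by at most $\theta\log_2(K-1)+H_2(\theta)$ over total variation distance $\theta\le1/2$, where $H_2$ is the binary entropy. This is at most $\theta\log_2(eK/\theta)$, which gives the stated $\epsilon$.

For numerical attributes, rational thresholds suffice to define the norm, by right continuity. The class $\mathcal F$ has at most $4^Kd(k+1)$ traces on $k$ points, so its VC dimension is $O(K+\ln d)$. A class of VC dimension $v$ has $r_n=O(\sqrt{v/n})$ [19, Theorem 8.3.23]. □

**Example 2.** Suppose that, at each node of mass at least $w$ in the infinite-sample tree, the best split has gain above $\tau$ and exceeds all others by more than $\tau$. By induction from the root, every $(\tau,w)$-greedy tree makes exactly the same splits at those nodes. Corollaries 2 and 3 then give exact recovery of this part of the tree.

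The next theorem applies to every learner.

**Theorem 3.** *Let $\tau\le10^{-3}$, $\delta\le1/4$, and $d\ge2+\log_{10}(1/w)$. Consider two classes, $d$ binary attributes, and either Gini gain or information gain. If a learner using $N$ examples returns a $(\tau,w)$-greedy tree with probability at least $1-\delta$ for every distribution, then*

$$N\ge\frac{10^{-4}}{w\tau^2}\ln\frac d{2\delta}. \tag{18}$$

**Proof.** See Appendix III. □

In this range of parameters, (2) is therefore the optimal order for Gini gain whenever $w\ge\delta/d$.

## 6 Comparison with the Conventional Learner

In the experiments of [15], CART was more accurate than the stream learner at equal sample size. It is natural to expect that CART, which uses every example at every node it reaches, attains (2) as well. It does not.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property, for both Gini gain and information gain. Let $h\ge1/c$, $d\ge2h+3$, and $N\ge h/c$ be integers. For some distribution with two classes and $d$ binary attributes, with probability at least $0.9$, the conventional tree built from $N$ examples has a node of mass at least $1/4$ whose split is worse than the best one by at least*

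$$c\sqrt{h/N}. \tag{19}$$

*This node has depth at most $2h+1$, and all splits above it have empirical gain at least $c/h$.*

**Proof.** See Appendix IV. □

The distribution offers $h$ choices between two equally good splits. Each is decided by sampling noise, and the resulting distortions all have the same sign at a later node.

**Corollary 4.** *Let $w=1/4$ and $\delta=1/4$, let $d$ be sufficiently large, and let $\tau$ be sufficiently small. The sample size from which the conventional learner guarantees a $(\tau,w)$-greedy tree is $\Omega(d/\tau^2)$ for both measures. For Gini gain it is $\Theta(d/\tau^2)$, whereas the optimal sample size is $\Theta((\ln d)/\tau^2)$.*

**Proof.** Apply Theorem 4 with $h=\lfloor(d-3)/2\rfloor$ and $N=\lfloor c^2h/(2\tau^2)\rfloor$. Then (19) exceeds $\tau$.

For the upper bound, at most $3^d$ sets can occur as nodes. A fixed set of mass at least $1/4$ receives at least $N/8$ examples, except with probability $e^{-N/32}$. Given their number, these form an independent sample from that set. By (5) and the bound on $r_n$ in the proof of Corollary 2, all its empirical Gini indices are accurate to $O(\sqrt{d/N})$, except with probability $e^{-2d}$. A union bound gives $O(d/\tau^2)$.

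The last assertion combines Corollary 2 and Theorem 3. □

**Example 3.** Early stopping does not remove the gap. Suppose that the conventional learner refuses splits of empirical gain below $\tau$, and let $d=\lceil3/\tau\rceil$. Theorem 4 with $h=\lfloor c/\tau\rfloor$ shows that it needs $\Omega(\tau^{-3})$ examples. For Gini gain, the Subtraction Tree needs $O(\tau^{-2}\ln(1/\tau))$.

## 7 Final Remarks

We have shown that the adaptive choice of nodes need not increase the number of examples required to grow a decision tree. Sample subtraction extends the bound for one fixed node to an entire tree, for any growing rule. For Gini gain it attains the optimal sample size, which the conventional learner misses by a factor of order $d/\ln d$.

The results have limits. They assume a stationary stream and describe the worst case; for balanced trees, (4) is already of the right order. A waiting leaf stores up to $2n_i$ examples, which usually takes more memory than the counters of [8], [15]. For information gain, (17) contains a factor $\ln^2(K/\tau)$ that is absent from the lower bound. Finally, we have not optimized the constants or evaluated the algorithm experimentally.

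## Appendix I: Proof of Theorem 1

We first check the property borrowed from [6], [10]: given $\mathcal H_t$, the $k_t$ hidden elements of $Z$ are independent with distribution $Q_{V_t}$.

This holds for $t=0$. Suppose that it holds for $t$. Given $\mathcal H_t$, the next partition is fixed. Conditioning on the part containing each element imposes a separate condition on each of them. They therefore remain independent, each with distribution $Q$ conditioned on its part. The choice of $V_{t+1}$ uses no further information. By independence, revealing the elements in the other parts does not affect those in $V_{t+1}$. This completes the induction.

Consequently,

$$E\Big[\sum_{X\in Z}f(X)\;\Big|\;\mathcal H_t\Big]=\sum_{X\in Z,\;X\notin V_t}f(X)+k_t\,Q_{V_t}f.$$

The sum of $f$ over $Z'$ is known from the start. Subtracting the last display from it and using (10) proves (11).

Taking absolute values in (11), and then the supremum over the countable class $\mathcal F$, we get

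$$\frac{k_t}n\|\hat Q_t-Q_{V_t}\|\le E[D\mid\mathcal H_t]. \tag{20}$$

Put $x=\sqrt{\ln(1/\delta)/n}$ and $\lambda=2nx$. The process $W_t=E[e^{\lambda(D-r_n)}\mid\mathcal H_t]$ is a nonnegative martingale, and $E[W_0]\le e^{nx^2}$ by (8). If (12) fails at some $t$, then (20) and Jensen's inequality give $W_t\ge e^{\lambda x}=e^{2nx^2}$. By (6), this has probability at most $e^{-nx^2}=\delta$. □

## Appendix II: Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** A run is an instance of the procedure of Section 3 with $Q=P_U$. Every node presented in it has $k_t>n/2$. The first assertion therefore follows from Theorem 1, with failure probability $\delta'$.

For the second, consider the subtree grown so far in the run. At most one of its leaves has $P_U$-probability $p>3/4$. If there is one, let $k$ be the number of elements of the original sample $Z$ in it, and put

$$W=\Big(1-\frac1{2p}\Big)^{k}.$$

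Otherwise put $W=0$. Initially $W=2^{-n}$.

The value of $W$ can change only when this leaf is the current node and is split. If no child has probability $p'>3/4$, then $W$ drops to zero. Otherwise, by Appendix I, the count $k'$ in that child is conditionally binomial with parameters $k$ and $p'/p$. The conditional mean of the new value is

$$E\Big(1-\frac1{2p'}\Big)^{k'}=\Big(1-\frac{p'}p\cdot\frac1{2p'}\Big)^k=W.$$

Thus $W$ is a nonnegative supermartingale.

A leaf left waiting has $k\le n/2$. If it also has $p>3/4$, then $W\ge3^{-n/2}$. By (6), this has probability at most $2^{-n}3^{n/2}\le e^{-n/8}$. □

**Proof of Theorem 2.**

*Step 1: accuracy.* Let the *history* consist of the rule's random seed, the leaf to which each example was routed on arrival, and the contents of all buffers already processed.

Given the history, the examples in unprocessed buffers are independent, and those at leaf $U$ have distribution $P_U$. This follows by induction, since an arrival reveals only the leaf of the new example and a run reads only its own buffer. The history also determines when and where each run starts. Hence Lemma 1 applies conditionally to every run.

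For run $i$, take $\delta'=\delta_i=\delta/(4i^2)$. By (13), the error bound in Lemma 1 is at most $\epsilon$, and $e^{-n_i/8}\le\delta_i^2\le\delta_i/4$. Both conclusions of the lemma therefore hold in all runs, except with probability

$$\frac54\sum_{i\ge1}\delta_i<\frac34\delta.$$

On this event, assertion 1 holds.

*Step 2: the number of runs.* Put $I=\lceil50/w\rceil$ and $n=n_I$. For $i\ge I/2$ we have $(4i^2/\delta)^2\ge4I^2/\delta$, so $n_i\ge n/2$. The first $I$ runs would therefore consume at least $In/2\ge25n/w>N$ examples. Thus fewer than $I$ runs occur up to time $N$, and during this period $2n$ examples always suffice to fill a buffer.

*Step 3: waiting times.* Call a leaf $U$ *slow* if fewer than $2n$ of the $\lceil4n/w(U)\rceil$ examples following its creation fall in $U$. Given the past, the Chernoff bound gives probability at most $e^{-n/2}$ for this event.

One run leaves at most $1/w$ waiting leaves of mass at least $w$, because they are disjoint. Counting the root, the first $I-1$ runs give at most $I^2$ such leaves. None of them is slow, except with probability $I^2e^{-n/2}\le I^2\delta_I=\delta/4$.

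*Step 4: conclusion.* Assume that the exceptional events of Steps 1 and 3 do not occur. Suppose that a leaf $U$ with $w(U)\ge w$ is still waiting at time $N$. Let $U_0,\dots,U_{g-1}$ be its ancestors at which runs started, listed from the root, and let $U_g=U$. By Lemma 1, $w(U_j)\ge(4/3)^{g-j}w$.

The waiting periods of these nodes cover the first $N$ examples, and none of the nodes is slow. Hence

$$N\le\sum_{j=0}^g\frac{5n}{w(U_j)}\le\frac{5n}w\sum_{j=0}^g\Big(\frac34\Big)^{j}<\frac{20n}w.$$

This contradicts (14) and proves assertion 2. □

## Appendix III: Proof of Theorem 3

We force the tree to contain a node of mass about $w$, and place a selection problem there.

Let $\kappa=1/100$ and $J=\lfloor\log_{100}(1/w)\rfloor$. Then $w\le\kappa^J<100w$ and $d\ge2J+2$. Name the attributes $a_1,\dots,a_J,b_1,\dots,b_{d-J}$. For $s\in\{1,\dots,d-J\}$, define $P_s$ by first drawing a level $\ell\in\{1,\dots,J+1\}$ with $Pr(\ell\ge j)=\kappa^{j-1}$.

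- If $\ell=j\le J$, then $a_1=\dots=a_{j-1}=0$, $a_j=1$, and the class is $j\bmod2$. The other attributes are independent fair bits.
- If $\ell=J+1$, then all $a_j$ are zero and the class is a fair bit. Independently given the class, each $b_i$ equals the class with probability $3/4$, except that $b_s$ does so with probability $3/4+2\tau$.

Consider the node $V_j=\{\ell\ge j\}$ for $j\le J$. Its minority class has probability $p\in[\kappa/2,\kappa]$. The Gini gain of $a_j$ is $2p^2(1/\kappa-1)>0.004$. Its information gain is at least $H_2(\kappa/2)-\kappa>0.02$.

Any other available attribute $b$ is a fair bit on $\{\ell=j\}$. This set has conditional probability $1-\kappa$, and the class $Y$ is constant on it. The Gini gain of $b$ is therefore $2\,\mathrm{Cov}(b,Y)^2/\mathrm{Var}(b)\le10\kappa^2=0.001$. Its information gain is at most $\kappa=0.01$, because its entropy given $Y$ is at least $1-\kappa$. By induction, a $(\tau,w)$-greedy tree splits each $V_j$ on $a_j$ and contains the node $\{\ell=J+1\}$.

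At that node, an attribute of accuracy $\alpha$ has Gini gain $2(\alpha-1/2)^2$ and information gain $1-H_2(\alpha)$. For $\alpha\ge3/4$, both exceed $\tau$ and have derivative at least 1. The tree must therefore split this node on $b_s$, so it identifies $s$.

Two distributions $P_s$ and $P_{s'}$ differ only in two Bernoulli variables at the last level. Their Kullback–Leibler divergence is

$$\kappa^J\cdot2\tau\ln\frac{3/4+2\tau}{3(1/4-2\tau)}\le22\kappa^J\tau^2\le2200\,w\tau^2.$$

Under $P_1$, some index $s\ne1$ is identified with probability at most $\delta/(d-J-1)\le2\delta/d$. Under $P_s$, it is identified with probability at least $1-\delta$. The data processing inequality gives

$$2200\,Nw\tau^2\ge(1-\delta)\ln\frac d{2\delta}-\ln2\ge\frac14\ln\frac d{2\delta},$$

where we used $\delta\le1/4$ and $d/(2\delta)\ge4$. This implies (18). □

## Appendix IV: Proof of Theorem 4

*Step 1: two properties of the measures.* Let $p$ be the share of class 1 at a node. For a binary attribute, let $x_0$ and $x_1$ be the frequencies of value 1 in the two classes, and put $\bar x=px_1+(1-p)x_0$. The gain $g(p,x_0,x_1)$ equals

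$$\frac{2p^2(1-p)^2(x_1-x_0)^2}{\bar x(1-\bar x)}\qquad\text{or}\qquad H_2(\bar x)-pH_2(x_1)-(1-p)H_2(x_0).$$

There is an absolute constant $B\ge1$ such that, for both measures and all $p\in[1/4,3/4]$:

- **(a)** $g(p,0,x)$ vanishes at $x=0$ and has derivative in $[1/B,B]$ for $0<x\le3/4$;
- **(b)** $(x_1-x_0)^2/B\le g(p,x_0,x_1)\le B(x_1-x_0)^2$ for $x_0,x_1\in[1/4,3/4]$.

For (a), the two derivatives are $2p(1-p)^2/(1-px)^2$ and $p\log_2\frac{1-px}{p(1-x)}$. Property (b) is immediate for Gini gain. For information gain it holds because $-H_2''$ lies between two positive constants on $[1/4,3/4]$.

*Step 2: the distribution.* Put

$$A=1000B^4,\quad\eta=\frac1{100B},\quad\sigma=\frac{\eta}{(A+2)h},\quad\nu=N\sigma,\quad\rho=10B\sqrt\sigma,\quad\Delta=\frac{h\sigma}{10\sqrt\nu}.$$

Taking $c$ small makes both $h$ and $\nu$ as large as we wish. All $o(\cdot)$ terms below refer to $\min(h,\nu)\to\infty$.

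An example falls in one of the following disjoint regions.

- Region $R_0$ has mass $1/2$ and class 0. All other regions have class 1.
- For $i=1,\dots,h$, there is a *core* $C_i$ of mass $A\sigma$, and there are two *tails* $T_i,T_i'$ of mass $\sigma$ each. The cores and tails have total mass $\eta$.
- Regions $R_1$ and $R_2$ share the remaining mass $1/2-\eta$, with $P(R_2)=P(R_1)+h\sigma-\Delta$.

Attributes $u_i$ and $u_i'$ are the indicators of $C_i\cup T_i$ and $C_i\cup T_i'$. Given the region, attribute $z$ equals 1 with probability $1/2$ in $R_0$ and $1/2+\rho$ elsewhere. Attribute $b_1$ equals $1-z$ in $R_1$ and in all tails, and equals $z$ elsewhere. Attribute $b_2$ equals $1-z$ in $R_2$ and $z$ elsewhere. Any further attributes are zero.

*Step 3: a typical sample.* Define a *chain* of nodes using only the regions of the examples. Start at the root. Among all $u_i,u_i'$, take the attribute equal to 1 on the most examples at the current node, breaking ties as the learner does, and pass to its zero branch. Continue until all these counts vanish.

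Let $k_i,k_i'$ be the numbers of examples in $T_i,T_i'$. Call $i$ *regular* if $k_i,k_i'\le2\nu$ and $C_i$ contains at least $A\nu/2$ examples. Put $M=\min(h,\nu)^{1/4}$. Since $N$ is a constant multiple of $h\nu$,

$$M\sqrt N=o(\rho N),\qquad M\sqrt N+Mh=o(h\sqrt\nu). \tag{21}$$

With probability $1-o(1)$, the following four statements hold.

- **(E1)** In each of the five *groups* $R_0$, $R_1$, $R_2$, all cores, and all tails, the number of examples is within $M\sqrt N$ of its mean.
- **(E2)** At most $h/(20\sqrt\nu)$ indices are irregular, and their tails hold at most $Mh$ examples.
- **(E3)** $\sum_i\min(k_i,k_i')\le h\nu-h\sqrt\nu/3+M\sqrt N$.
- **(E4)** At every node of the chain and in every group, the number of examples with $z=1$ is within $M\sqrt N$ of its mean given the regions.

Statement (E1) follows from Chebyshev's inequality.

The same inequality shows that an index is irregular with probability at most $3/\nu$. By the Cauchy–Schwarz inequality,

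$$E\big[(k_i+k_i')\mathbf 1\{i\text{ irregular}\}\big]\le2\nu\cdot\frac3\nu+\sqrt{2\nu}\sqrt{\frac3\nu}<9.$$

Markov's inequality now gives (E2).

For (E3), the variable $\xi=k_i-k_i'$ has $E\xi^2=2\nu$ and $E\xi^4\le2\nu+12\nu^2\le16\nu^2$. Hölder's inequality gives $E|\xi|\ge(E\xi^2)^{3/2}/(E\xi^4)^{1/2}\ge\sqrt{\nu/2}$. Hence $E\min(k_i,k_i')=\nu-E|\xi|/2\le\nu-\sqrt\nu/3$. Replacing one example changes the sum in (E3) by at most 1, so McDiarmid's inequality applies.

For (E4), condition on the regions. The chain is then fixed and nested, and the values of $z$ are independent. List the examples of each group in the reverse of the order in which they leave the chain. Kolmogorov's maximal inequality bounds the total failure probability by $5/(4M^2)$.

From now on we assume (E1)–(E4).

*Step 4: the path of the learner.* At every node of the chain, each class has between $0.45N$ and $0.55N$ examples. We compare the empirical gains there.

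By (a), an attribute $u_i$ or $u_i'$ equal to 1 on $k$ examples has gain between $k/(BN)$ and $3Bk/N$, and this gain increases strictly with $k$. It is at most $6B\sigma$ if $k\le2\nu$, and at least $500B^3\sigma$ if $k\ge A\nu/2$.

For $z$, statements (E4) and (21) give $x_0=1/2+o(\rho)$ and $x_1=1/2+\rho+o(\rho)$. By (b), its gain lies between $25B\sigma$ and $400B^3\sigma$.

For $b_1$ or $b_2$, let $\varphi$ be the share of class-1 examples at the node on which the attribute equals $1-z$. Then $x_0=1/2+o(\rho)$ and $x_1=1/2+\rho(1-2\varphi)+o(\rho)$. The masses of $R_1$ and $R_2$ differ by at most $\eta$, and the cores and tails have mass $\eta$. Thus (E1) gives $|1-2\varphi|\le5\eta$. It follows that $|x_1-x_0|\le\rho/(10B)$, so the gain is at most $B\sigma$.

The learner therefore follows the chain up to some node $V^*$ and splits $V^*$ on $z$. By then, for every regular $i$, it has removed the core together with a tail of count $\max(k_i,k_i')$, and it has kept the other tail. Every split so far has empirical gain at least $25B\sigma$, which is at least $c/h$.

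Let $V=V^*\cap\{z=0\}$. This node has depth at most $2h+1$. It contains $R_0\cap\{z=0\}$, so its mass is at least $1/4$.

*Step 5: the wrong decision.* In $V$, every attribute vanishes on class 0. Attribute $b_1$ indicates $R_1$ together with the remaining tails, and $b_2$ indicates $R_2$. Both in the sample and under $P_V$, the share of class 1 lies in $[1/4,3/4]$, and every attribute has $x_1\le3/4$. Property (a) therefore applies to both.

By (E1)–(E3), the number of examples of $V^*$ in $R_1$ and the tails, minus the number in $R_2$, is at most

$$-N(h\sigma-\Delta)+h\nu-\frac{h\sqrt\nu}3+o(h\sqrt\nu)=\Big(\frac1{10}-\frac13+o(1)\Big)h\sqrt\nu.$$

By (E4) and (21), restricting to $z=0$ multiplies this difference by $1/2-\rho$, up to an error $o(h\sqrt\nu)$. It remains negative. Thus $b_2$ has a higher empirical gain than $b_1$, and the learner does not choose $b_1$.

Under $P$, however, every regular index leaves a tail of mass $\sigma$ in $V^*$. By (E2), the region indicated by $b_1$ has mass at least

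$$P(R_1)+h\sigma-\Delta/2=P(R_2)+\Delta/2$$

in $V^*$. The regions of the attributes $u_i,u_i'$ have mass at most $\eta<P(R_2)$. Class 1 has mass at most $1/2$ in $V^*$, and within this class $z$ is independent of the region. Hence, under $P_V$, the frequency $x_1$ of $b_1$ exceeds that of every other attribute by at least $\Delta$. By (a), the chosen split loses at least

$$\frac\Delta B=\frac1{10B}\sqrt{\frac{\eta}{A+2}}\sqrt{\frac hN}.$$

This is at least (19) for sufficiently small $c$. □
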